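# Optimal Generalization Bounds for MAML at Every Adaptation Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the statistical error of Model-Agnostic Meta-Learning (MAML) for $\mu$-strongly convex, $L$-smooth losses with gradients bounded by $G$. For $m$ tasks, $n$ samples per task and adaptation batches of size $K$, Fallah, Mokhtari and Ozdaglar bounded the expected generalization error by $\mathcal O(G^2(1+\alpha LK)/(\mu mn))$, where $\alpha$ is the adaptation stepsize. They left the correct rate for large $K$ open. Under their assumptions, we show that the rate is $G^2/(\mu mn)$ for every $K\le n$. We then prove that, with probability $1-\delta$ over both the data and the mini-batches, the test error is $\mathcal O(G^2\log(2/\delta)/(\mu mn))$ after $mn+(L/\mu)\sqrt{mn}$ iterations. A lower bound for all algorithms matches this rate up to an absolute constant. For an unseen task, we improve the dependence on total variation distance from linear to quadratic, which is also optimal.

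## 1 Introduction

A learner that has met several related tasks should need only a little data to handle the next one. MAML [1] pursues this aim by learning an initialization. When a task is revealed, the initialization takes one gradient step of size $\alpha$ on $K$ labeled samples, and it is judged by the loss of the adapted model.

In training, MAML makes many passes over fixed datasets of size $2n$ from each of $m$ tasks, so it can overfit. Fallah, Mokhtari and Ozdaglar [2] quantified this for strongly convex losses. Their main theorem, with the refinement for large $K$ in their Appendix E, bounds the expected generalization error by

$$
\mathcal O(1)\,G^2\left(\frac1{\mu mn}+\alpha\min\left\{\frac{LK}{\mu mn},\frac1{\sqrt K}\right\}\right). \tag{1}
$$

This is optimal for bounded $K$, but it deteriorates as $K$ grows. For instance, when $K=(mn)^{2/3}\le n$ and the other parameters are fixed, it gives only $(mn)^{-1/3}$. It also concerns only the average over training runs. We answer three questions.

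- *Does a larger adaptation batch make MAML overfit more?* It does not. Theorem 2 removes the second term of (1) for every $K$ and every number of iterations.

- *Does the fast rate hold for a single run?* Theorem 3 bounds the test error by $\mathcal O(G^2\log(2/\delta)/(\mu mn))$ with probability $1-\delta$. This bound has no factor of $K$, $L/\mu$, $\log(mn)$ or the dimension. Proposition 2 shows that no algorithm does better.

- *What is lost on a task that was absent from training?* Theorem 4 bounds the additional test error by a term quadratic in the task's distance to the training mixture, plus a term of fourth order in the distances among the training tasks. The bound in [2] is linear in the distances.

**Related work:** Stability bounds for meta-learning were also obtained in [3, 4, 5]. Those papers draw tasks from an environment, and they do not give a $1/(mn)$ rate for the recurring tasks studied here. To our knowledge, (1) is the best previous bound in this setting.

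For empirical losses that are averages over single samples, the stability method [6, 7] gives high-probability bounds [8, 9], including fast rates up to a factor $\log n$ [10]. Nguyen-Cung and Nguyen recently removed this logarithm [11, 12]. In particular, our rate for $\alpha=0$, $m=1$ and exact minimization appears in [12], even for nonsmooth losses. For randomized algorithms, [12] controls a root mean square over the internal randomness. Losses on pairs of samples are treated in [13]. In contrast, each term of the MAML objective couples $K+1$ samples, where $K$ can be as large as $n$, and we seek a tail bound over the mini-batches as well.

We borrow several ideas. The two-copy symmetrization and the second-moment argument of Lemma 4 come from [11]. Describing a nonlinear statistic by its first and mixed differences follows Maurer and Pontil [14]. The telescoping and swapping in Appendix C.1 is familiar from Efron–Stein-type covariance identities [15], and offsetting fluctuations by a negative quadratic is as in [16]. Our additions are the $K$-free estimates of Lemma 2, the forest count that handles interactions between samples (Lemma 5), and a stability notion that accommodates random mini-batches (Definition 1).

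## 2 Problem formulation

We adopt the model of [2]. Let $\mathcal W\subset\mathbb R^d$ be nonempty, closed and convex, and let $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be the loss. Task $i$ has distribution $p_i$, under which $\ell(w,\cdot)$ is integrable. For a batch $\mathcal D$ of $K$ points, set

$$
u_{\mathcal D}(w):=w-\frac\alpha K\sum_{z'\in\mathcal D}\nabla\ell(w,z'),\qquad \psi(w;\mathcal D,z):=\ell(u_{\mathcal D}(w),z).
$$

The population losses are

$$
F_i(w):=\mathbb E_{\mathcal D\sim p_i^K,\,z\sim p_i}\,\psi(w;\mathcal D,z),\qquad F:=\frac1m\sum_{i=1}^mF_i .
$$

Task $i$ supplies an inner sample $\mathcal S_i^{\rm in}$ and an outer sample $\mathcal S_i^{\rm out}$, each of $n\ge K$ points from $p_i$. The whole dataset $\mathcal S$ thus has $N:=2mn$ independent entries, whose positions we number by $[N]$. The empirical loss is

$$
\hat F(w,\mathcal S):=\frac1m\sum_{i=1}^m\frac1{n\binom nK}\sum_{\substack{\mathcal D\subset\mathcal S_i^{\rm in}\\|\mathcal D|=K}}\ \sum_{z\in\mathcal S_i^{\rm out}}\psi(w;\mathcal D,z).
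$$

Batches are selected by position. Hence $\mathbb E\hat F(w,\mathcal S)=F(w)$, whether or not the $p_i$ have atoms.

**Algorithm 1 (MAML).** Fix $w^0\in\mathcal W$, stepsizes $\beta_t>0$, and weights $\pi_0,\dots,\pi_T\ge0$ that sum to one. For $t=0,\dots,T-1$:

1. Choose $r$ of the $m$ tasks uniformly at random.
2. For each chosen task, draw a uniform $K$-subset $\mathcal D$ of its inner sample, and draw $b$ points $z$ uniformly with replacement from its outer sample.
3. Let $g_t(w,\mathcal S)$ be the average of the resulting $rb$ gradients $\nabla\psi(w;\mathcal D,z)$, and set $w^{t+1}=\Pi_{\mathcal W}\big(w^t-\beta_tg_t(w^t,\mathcal S)\big)$.

The output is $w_{\mathcal S}=\sum_{t=0}^T\pi_tw^t$. This includes the last iterate and the time average.

The *training error* is $\hat F(w_{\mathcal S},\mathcal S)-\min_{\mathcal W}\hat F(\cdot,\mathcal S)$. The *generalization error* is $F(w_{\mathcal S})-\hat F(w_{\mathcal S},\mathcal S)$. The *test error* is $F(w_{\mathcal S})-F(w^*)$, where $w^*$ minimizes $F$ over $\mathcal W$. The notation $\mathcal O(1)$ stands for an absolute constant.

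## 3 Theoretical results

We treat the training error first, then recurring tasks, and then an unseen task. The following conditions, taken from [2], are in force throughout.

**Assumption 1.** For every $z$, the function $\ell(\cdot,z)$ is twice continuously differentiable, and:

(i) $\mu I\preceq\nabla^2\ell(w,z)\preceq LI$ on $\mathbb R^d$, with $\mu>0$;

(ii) $\|\nabla\ell(w,z)\|\le G$ on $\mathcal W$;

(iii) $\nabla^2\ell(\cdot,z)$ is $\rho$-Lipschitz on $\mathbb R^d$;

(iv) $0\le\alpha\le\min\{\frac1{2L},\frac\mu{8\rho G}\}$.

Write $\lambda:=\mu/16$ and $R:=2G/\mu$. By (i) and (ii), the diameter of $\mathcal W$ is at most $R$.

### 3.1 Training error

The first lemma is a variant of a result of [17]. We prove it in Appendix A, allowing the adapted point to leave $\mathcal W$.

**Lemma 1.** *On $\mathcal W$, each $\psi(\cdot;\mathcal D,z)$ is $\lambda$-strongly convex and has gradient norm at most $3G/2$. For $0<\beta\le1/L$, the map $w\mapsto w-\beta\nabla\psi(w;\mathcal D,z)$ is $(1-\lambda\beta)$-Lipschitz on $\mathcal W$.*

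We consider two schedules, each with an associated quantity $e_T(\delta)$.

| Schedule | $\beta_t$ | $\pi_t$ | $e_T(\delta)$ |
|---|---|---|---|
| (S1) | $\min\{\frac1L,\frac1{\lambda(t+1)}\}$ | $\frac1{T+1}$ | $\frac{\log(eT)\log(2/\delta)+L/\mu}{T}$ |
| (S2) | $\frac1{L+\lambda t/2}$ | proportional to $t+\frac{2L}\lambda-1$ | $\frac{\log(2/\delta)}T+\frac{L^2}{\mu^2T^2}$ |

Up to constants, (S1) is the schedule of [2]. Schedule (S2) uses the weighted averaging of [18, 19]. The next bound is a standard type of SGD guarantee (compare [20]), and Appendix B gives a short proof.

**Proposition 1.** *Fix $\mathcal S$ and $\delta\in(0,1)$. Under either schedule, the training error is at most $\mathcal O(1)\frac{G^2}\mu e_T(\delta)$ with probability at least $1-\delta$.*

### 3.2 Generalization error

The stability notion of [2] replaces $K$ inner points at once. Its parameter can really be of order $G^2K/(\mu mn)$, as we show in Appendix F, so a sharper estimate of it cannot remove $K$. We instead use the weak dependence of the objective on each sample.

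For a function $h$ of several data points, a *first difference* is $h(x)-h(x^j)$. A *mixed difference* is $h(x)-h(x^j)-h(x^k)+h(x^{jk})$, with $j\ne k$. The superscripts list the arguments that are replaced by arbitrary fixed new values.

**Lemma 2.** *Let $w\in\mathcal W$. Every first difference of $\nabla\hat F(w,\cdot)$ has norm at most $c$, and every mixed difference in positions $j,k$ has norm at most $c_{jk}$, where*

$$
c:=\frac{3G}{mn},\qquad c_{jk}:=\frac{4G}{mn^2}\,\mathbf 1\{j\text{ and }k\text{ belong to the same task}\}.
$$

Neither bound involves $K$. An inner point lies in a fraction $K/n$ of the batches, but it has weight $1/K$ in each.

Write a randomized algorithm as $w_{\mathcal S}=\mathcal A(\mathcal S,\xi)\in\mathcal W$, where the seed $\xi$ is independent of $\mathcal S$.

**Definition 1.** The algorithm $\mathcal A$ is *$\gamma$-subset stable* if, for every nonempty $I\subseteq[N]$, there is a random variable $\Gamma_I(\xi)\ge0$ such that

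$$
\|\mathcal A(\mathcal S,\xi)-\mathcal A(\mathcal S',\xi)\|\le\Gamma_I(\xi)\quad\text{whenever }\mathcal S,\mathcal S'\text{ agree outside }I,
$$

and $\mathbb E\,\Gamma_I^{\,s}\le(\gamma s)^s$ for $s=|I|$.

For a deterministic algorithm, this says that one sample moves the output by at most $\gamma$. For a randomized algorithm, high moments are required only of large sets. This matters for SGD, which may draw a few positions unusually often.

**Theorem 1.** *(i) If the condition of Definition 1 holds for all sets of size one, then*

$$
\big|\mathbb E[F(w_{\mathcal S})-\hat F(w_{\mathcal S},\mathcal S)]\big|\le3G\gamma .
$$

*(ii) If $\mathcal A$ is $\gamma$-subset stable, then with probability at least $1-\delta$ over $(\mathcal S,\xi)$,*

$$
F(w_{\mathcal S})-F(w^*)\le2\big[\hat F(w_{\mathcal S},\mathcal S)-\hat F(w^*,\mathcal S)\big]+\Big(132\,G\gamma+\frac{72\,G^2}{\lambda mn}\Big)\log\frac2\delta .
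$$

The proof is in Appendix C. To apply the theorem to MAML, we measure the influence of round $t$ on the output by

$$
\omega_t:=\sum_{s=t+1}^T\pi_sq_{t,s},\qquad\text{where }q_{t,s}:=\beta_t\prod_{l=t+1}^{s-1}(1-\lambda\beta_l),
$$

and we put $\omega:=\max_t\omega_t$.

**Theorem 2.** *Let $\beta_t\le1/L$ for all $t$. For any $K\le n$, any $r,b,T$ and any weights, Algorithm 1 is $\gamma$-subset stable with $\gamma=\frac{3G}{\lambda mn}+5G\omega$. Moreover,*

$$
\big|\mathbb E[F(w_{\mathcal S})-\hat F(w_{\mathcal S},\mathcal S)]\big|\le\frac{144\,G^2}{\mu mn}. \tag{2}
$$

Inequality (2) covers all the stepsizes and both outputs in Theorem 2 of [2]. Combining the preceding results gives our main guarantee. Both theorems are proved in Appendix D.

**Theorem 3.** *Under either schedule, for every $K\le n$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the data and the mini-batches,*

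$$
F(w_{\mathcal S})-\min_{\mathcal W}F\le\mathcal O(1)\frac{G^2}\mu\left(\frac{\log(2/\delta)}{mn}+e_T(\delta)\right).
$$

*In particular, under (S2) with $T\ge mn+\frac L\mu\sqrt{mn}$, the bound is $\mathcal O(1)\frac{G^2\log(2/\delta)}{\mu mn}$.*

For comparison, Corollary 1 of [2] uses $\tilde{\mathcal O}(mnL/\mu)$ iterations to reach an expected test error of order $G^2(1+\alpha LK)/(\mu mn)$. The next result, proved in Appendix F, shows that our statistical rate is optimal.

**Proposition 2.** *Fix $m$, $n$, $K\le n$ and any parameters allowed by Assumption 1. There is a one-dimensional loss satisfying Assumption 1 with the following property. For every algorithm and every $\delta\le1/8$, there are task distributions under which, with probability at least $\delta$,*

$$
F(w_{\mathcal S})-\min_{\mathcal W}F\ge\frac{G^2}{256\mu}\min\left\{2,\frac{\log(1/(4\delta))}{mn}\right\}.
$$

**Remark 1.** The expected test error is at most the sum of the expected training and generalization errors. Taking $\delta=1/8$ and $T$ large therefore shows that (2) is also tight for every $K$.

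### 3.3 Generalization to an unseen task

Let a new task have distribution $p_{m+1}$ and population loss $F_{m+1}$. With $\|P-Q\|_{TV}:=\sup_A|P(A)-Q(A)|$, define

$$
\bar p:=\frac1m\sum_{i=1}^mp_i,\qquad\tau:=\|p_{m+1}-\bar p\|_{TV},\qquad V:=\frac1m\sum_{i=1}^m\|p_i-\bar p\|_{TV}^2 .
$$

**Theorem 4.** *For every $w\in\mathcal W$,*

$$
F_{m+1}(w)-\min_{\mathcal W}F_{m+1}\le2\big(F(w)-\min_{\mathcal W}F\big)+\frac{800\,G^2}\mu(\tau+2\alpha LV)^2. \tag{3}
$$

*If in addition $\ell\le M$ on $\mathcal W\times\mathcal Z$, then*

$$
|F_{m+1}(w)-F(w)|\le(M+5\alpha G^2)\,\tau+7\alpha G^2V. \tag{4}
$$

The proof is in Appendix E. To compare with [2], let $t_i=\|p_{m+1}-p_i\|_{TV}$. Theorem 3 of [2] bounds the left side of (4) by $(M+2\alpha G^2)\tau+\frac{4\alpha G^2}m\sum_it_i$, and twice this amount is added to the test error there. Since $\|p_i-\bar p\|_{TV}\le t_i+\tau$ and $\tau\le\frac1m\sum_it_i$, we have $V\le\frac4m\sum_it_i^2$. Thus, up to constants, (4) replaces each $t_i$ by $t_i^2$. Inequality (3) squares both $\tau$ and $V$, and it does not need $M$.

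**Corollary 1.** *Under (S2) with $T\ge mn+\frac L\mu\sqrt{mn}$, with probability at least $1-\delta$,*

$$
F_{m+1}(w_{\mathcal S})-\min_{\mathcal W}F_{m+1}\le\mathcal O(1)\frac{G^2}\mu\left(\frac{\log(2/\delta)}{mn}+\tau^2+\alpha^2L^2V^2\right).
$$

This follows from (3) and Theorem 3. Appendix F shows that no algorithm avoids the term $\tau^2$, and that the exponent of $V$ cannot be raised for MAML.

## 4 Conclusion and future work

For strongly convex losses, MAML has the same worst-case statistical rate as ordinary learning from $mn$ samples, at every batch size and every confidence level. A change of task costs only a second-order term.

Like [2], we rely on a small $\alpha$ to keep the meta-objective convex, and the nonconvex case is not covered. Several adaptation steps are another natural direction. There, Hessians are evaluated at data-dependent points, so the mixed-difference estimate in Lemma 2 may need more smoothness.

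# Appendix

## A Intermediate results

Let $J_{\mathcal D}(w):=I-\frac\alpha K\sum_{z'\in\mathcal D}\nabla^2\ell(w,z')$ be the Jacobian of $u_{\mathcal D}$. It is symmetric and $\alpha\rho$-Lipschitz in $w$, and

$$
\tfrac12I\preceq J_{\mathcal D}(w)\preceq I,\qquad\nabla\psi(w;\mathcal D,z)=J_{\mathcal D}(w)\,\nabla\ell(u_{\mathcal D}(w),z).
$$

For $w\in\mathcal W$, every adapted point $u_{\mathcal D}(w)$ lies in the ball of radius $\alpha G$ around $w$. On this ball,

$$
\|\nabla\ell(\cdot,z)\|\le G+\alpha LG\le\tfrac32G. \tag{5}
$$

**Proof of Lemma 1.** The gradient bound follows from (5). Suppress $\mathcal D$ and $z$. The map $w\mapsto\nabla\ell(u(w))$ has a Lipschitz Jacobian. Hence, uniformly over $v,w\in\mathcal W$,

$$
\nabla\psi(w)-\nabla\psi(v)=H(w-v)+[J(w)-J(v)]\nabla\ell(u(w))+O(\|w-v\|^2),
$$

where $H=J(v)\nabla^2\ell(u(v))J(v)$ satisfies $\frac\mu4I\preceq H\preceq LI$. The middle term has norm at most $\frac32\alpha\rho G\|w-v\|\le\frac{3\mu}{16}\|w-v\|$. For $\beta\le1/L$, this gives

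$$
\|w-v-\beta(\nabla\psi(w)-\nabla\psi(v))\|\le(1-\lambda\beta)\|w-v\|+O(\|w-v\|^2).
$$

Dividing the segment $[v,w]$ into arbitrarily short pieces removes the remainder. Cauchy–Schwarz then yields $\langle\nabla\psi(w)-\nabla\psi(v),w-v\rangle\ge\lambda\|w-v\|^2$, which is strong convexity. ∎

**Lemma 3.** *For $w\in\mathcal W$, the differences of $\nabla\psi$ and $\psi$ in the data obey the following bounds. The entry containing $M$ assumes $\ell\le M$ on $\mathcal W\times\mathcal Z$.*

| Difference | $\nabla\psi$ | $\psi$ |
|---|---|---|
| first, in $z$ | $3G$ | $M+2\alpha G^2$ |
| first, in a point of $\mathcal D$ | $4\alpha LG/K$ | $3\alpha G^2/K$ |
| mixed, in $z$ and a point of $\mathcal D$ | $8\alpha LG/K$ | $6\alpha G^2/K$ |
| mixed, in two points of $\mathcal D$ | $3\alpha LG/K^2$ | $2\alpha G^2/K^2$ |

**Proof.** By (5), $\|\nabla\psi\|\le\frac32G$ and $0\le\psi\le M+\frac32\alpha G^2$. This gives the first row.

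Replacing a point of $\mathcal D$ changes $J$ by at most $\alpha L/K$ and $u$ by at most $2\alpha G/K$. So $\nabla\psi$ changes by at most $\frac{\alpha L}K\cdot\frac32G+L\cdot\frac{2\alpha G}K$, and $\psi$ by at most $\frac32G\cdot\frac{2\alpha G}K$. This gives the second row. Doubling it gives the third.

For the last row, the four batches give matrices $J+\sigma A+\sigma'A'$ and points $u+\sigma y+\sigma'y'$, with $\sigma,\sigma'\in\{0,1\}$. Here $\|A\|,\|A'\|\le\alpha L/K$ and $\|y\|,\|y'\|\le2\alpha G/K$. Put $v_{\sigma\sigma'}=\nabla\ell(u+\sigma y+\sigma'y',z)$. The mixed difference of $\nabla\psi$ equals

$$
J(v_{11}-v_{10}-v_{01}+v_{00})+A(v_{11}-v_{10})+A'(v_{11}-v_{01}).
$$

Its norm is at most

$$
\frac{4\rho\alpha^2G^2+4\alpha^2L^2G}{K^2}\le\frac{\alpha\mu G/2+2\alpha LG}{K^2}\le\frac{3\alpha LG}{K^2}.
$$

The mixed difference of $\psi$ is at most $L\|y\|\|y'\|\le2\alpha G^2/K^2$ in absolute value. ∎

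**Proof of Lemma 2.** Consider the terms $(\mathcal D,z)$ of one task. An outer position occurs in a fraction $1/n$ of them, and an inner position in a fraction $K/n$. An inner and an outer position occur together in a fraction $K/n^2$. Two inner positions occur together in a fraction at most $K^2/n^2$. No term contains two outer positions, or positions from two tasks. Multiply these fractions by $1/m$ and by the bounds of Lemma 3, and use $\alpha L\le1/2$. ∎

The next lemma adapts the fixed-point count of [11, Lemma 3]. It allows unbounded functions with arbitrary sensitivities. We write $\varepsilon^I$ for the sign vector $\varepsilon$ with the coordinates in $I$ flipped.

**Lemma 4.** *For any $a_1,\dots,a_N:\{\pm1\}^N\to\mathbb R$ and uniformly random $\varepsilon$,*

$$
\mathbb E_\varepsilon\prod_{j=1}^N\frac{e^{\varepsilon_ja_j(\varepsilon)}}{\cosh a_j(\varepsilon)}\le\max_\varepsilon\sum_{I\subseteq[N]}\prod_{j\in I}2\,|a_j(\varepsilon)-a_j(\varepsilon^I)| .
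$$

**Proof.** Let $\phi(a)=e^a/(2\cosh a)$. Then $\phi(-a)=1-\phi(a)$, and $\log\phi$ is $2$-Lipschitz. Define $Q_j(\varepsilon)=[0,\phi(a_j(\varepsilon))]$ if $\varepsilon_j=1$, and $Q_j(\varepsilon)=(\phi(a_j(\varepsilon)),1]$ otherwise. This interval has length $\phi(\varepsilon_ja_j(\varepsilon))$.

Let $Q(\varepsilon)=\prod_jQ_j(\varepsilon)\subseteq[0,1]^N$. The left side of the lemma is the sum of volumes $\Lambda:=\sum_\varepsilon|Q(\varepsilon)|$. Cauchy–Schwarz, applied to $\sum_\varepsilon\mathbf 1_{Q(\varepsilon)}$ on the unit cube, gives

$$
\Lambda^2\le\sum_\varepsilon\sum_I|Q(\varepsilon)\cap Q(\varepsilon^I)| .
$$

For $j\in I$, the intervals $Q_j(\varepsilon)$ and $Q_j(\varepsilon^I)$ start from opposite ends of $[0,1]$. Their intersection therefore has length

$$
\big(\phi(\varepsilon_ja_j(\varepsilon))-\phi(\varepsilon_ja_j(\varepsilon^I))\big)_+\le|Q_j(\varepsilon)|\cdot2\,|a_j(\varepsilon)-a_j(\varepsilon^I)|,
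$$

where we used $1-e^{-y}\le y$. For $j\notin I$, the length is at most $|Q_j(\varepsilon)|$. Thus $\Lambda^2$ is at most $\Lambda$ times the right side of the lemma. ∎

**Lemma 5.** *Let $x\ge0$. Let $B_{jk}\ge0$ for $1\le k<j\le N$, with $\sum_{j>k}B_{jk}\le\eta$ for every $k$. Then, for $s\ge1$,*

$$
\sum_{|I|=s}\ \prod_{j\in I}\Big(x+\sum_{k\in I,\,k<j}B_{jk}\Big)\le\frac{(Nx+s\eta)^s}{s!}.
$$

**Proof.** Set $B_{jk}=0$ for $k\ge j$. Listing each $I$ in all possible orders, and then allowing repetitions, bounds $s!$ times the left side by

$$
\sum_{(j_1,\dots,j_s)\in[N]^s}\ \prod_{v=1}^s\Big(x+\sum_{v'=1}^sB_{j_vj_{v'}}\Big).
$$

Expand the product. Each $v\in[s]$ either is a root, with factor $x$, or chooses a parent $v'$, with factor $B_{j_vj_{v'}}$. A pattern of choices containing a cycle or a loop contributes zero, because a nonzero factor requires $j_{v'}<j_v$.

Every other pattern is a rooted forest. For a fixed forest, sum over the indices $j_v$, taking children before their parents. Each non-root contributes at most $\eta$, and each root contributes $Nx$. There are at most $\binom sl s^{s-l}$ patterns with $l$ roots, so the binomial theorem finishes the proof. ∎

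## B Proof of Proposition 1

Suppress $\mathcal S$, let $\hat w$ minimize $\hat F$ over $\mathcal W$, and run one extra round for the analysis. Put

$$
E_t=\hat F(w^t)-\hat F(\hat w),\qquad d_t=\|w^t-\hat w\|,\qquad\zeta_t=\langle\nabla\hat F(w^t)-g_t(w^t),\,w^t-\hat w\rangle .
$$

Nonexpansiveness of the projection and Lemma 1 give

$$
E_t\le\tfrac12(\beta_t^{-1}-\lambda)d_t^2-\tfrac12\beta_t^{-1}d_{t+1}^2+\tfrac98G^2\beta_t+\zeta_t .
$$

Both schedules have $\beta_0=1/L$ and $\pi_t(\beta_t^{-1}-\lambda)\le\pi_{t-1}\beta_{t-1}^{-1}$. The weighted sum therefore telescopes:

$$
\Sigma:=\sum_{t=0}^T\pi_tE_t\le\tfrac12\pi_0LR^2+\tfrac98G^2\sum_t\pi_t\beta_t+\sum_t\pi_t\zeta_t .
$$

The $\zeta_t$ are martingale differences with $|\zeta_t|\le3Gd_t$. By the conditional form of Hoeffding's lemma, for any $\theta>0$,

$$
\mathbb E\exp\Big(\theta\sum_t\pi_t\zeta_t-\tfrac92\theta^2G^2\sum_t\pi_t^2d_t^2\Big)\le1 .
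$$

Take $\theta=\lambda/(18G^2\pi_{\max})$, where $\pi_{\max}=\max_t\pi_t$, and use $d_t^2\le2E_t/\lambda$. By Markov's inequality, $\sum_t\pi_t\zeta_t\le\Sigma/2+\theta^{-1}\log(1/\delta)$ with probability at least $1-\delta$. On this event,

$$
\Sigma\le\pi_0LR^2+\tfrac94G^2\sum_t\pi_t\beta_t+\frac{36G^2\pi_{\max}}\lambda\log\frac1\delta .
$$

By convexity, the training error is at most $\Sigma$.

For (S1), $\pi_0=\pi_{\max}\le1/T$ and $\sum_t\pi_t\beta_t\le\log(eT)/(\lambda T)$. For (S2), let $t_0=2L/\lambda$, so that

$$
\beta_t=\frac2{\lambda(t+t_0)},\qquad\pi_t=\frac{t+t_0-1}{(T+1)(T/2+t_0-1)}. \tag{6}
$$

Then $\pi_0\le2t_0/T^2$, $\pi_{\max}\le2/T$ and $\sum_t\pi_t\beta_t\le4/(\lambda T)$. Substitution proves the claim in both cases. ∎

## C Proof of Theorem 1

Write the dataset as $X=(X_1,\dots,X_N)$, and let $X'$ be an independent copy. All outputs $w_x=\mathcal A(x,\xi)$ below use the same seed.

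### C.1 The bound in expectation

Let $X^{[j]}=(X_1,\dots,X_j,X'_{j+1},\dots,X'_N)$ and $\varphi_j(w)=\hat F(w,X^{[j]})-\hat F(w,X^{[j-1]})$. Telescoping gives

$$
\mathbb E[\hat F(w_X,X)-F(w_X)]=\sum_{j=1}^N\mathbb E\,\varphi_j(w_X).
$$

Let $X^{(j)}$ be $X$ with $X_j$ replaced by $X'_j$. Swapping $X_j$ and $X'_j$ preserves the joint distribution. It turns $\varphi_j$ into $-\varphi_j$ and $w_X$ into $w_{X^{(j)}}$. Hence

$$
\mathbb E\,\varphi_j(w_X)=\tfrac12\,\mathbb E\big[\varphi_j(w_X)-\varphi_j(w_{X^{(j)}})\big].
$$

By Lemma 2, $\varphi_j$ is $c$-Lipschitz on $\mathcal W$. So the sum is at most $Nc\gamma/2=3G\gamma$ in absolute value. ∎

### C.2 The bound in high probability

Define

$$
\Phi:=F(w_X)-F(w^*)-\big[\hat F(w_X,X)-\hat F(w^*,X)\big],\qquad\frac1\theta:=66\,G\gamma+\frac{36\,G^2}{\lambda mn}.
$$

We will show that

$$
\mathbb E\exp\Big(\theta\Phi-\frac{\theta\lambda}4\|w_X-w^*\|^2\Big)\le2. \tag{7}
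$$

Strong convexity gives $\frac\lambda4\|w_X-w^*\|^2\le\frac12(F(w_X)-F(w^*))$. Thus (7) and Markov's inequality imply that, with probability at least $1-\delta$,

$$
\Phi\le\tfrac12\big(F(w_X)-F(w^*)\big)+\theta^{-1}\log(2/\delta).
$$

Rearranging gives part (ii). We prove (7) in three steps.

**Step 1: a triangular decomposition.** Let $f(w,x)=\hat F(w^*,x)-\hat F(w,x)$. For deterministic arguments, define

$$
\begin{aligned}
f_j(w;x_1,\dots,x_j)&=\mathbb E f\big(w,(x_1,\dots,x_j,X_{j+1},\dots,X_N)\big),\\
h_j(w;x_{<j},z,z')&=f_j(w;x_{<j},z)-f_j(w;x_{<j},z').
\end{aligned}
$$

The function $h_j$ is antisymmetric in $(z,z')$ and vanishes at $w=w^*$. Integrating the bounds of Lemma 2 along segments in $\mathcal W$ shows that:

- $h_j$ is $c$-Lipschitz in $w$;
- changing $x_k$, for $k<j$, changes $h_j$ by at most $c_{jk}\|w-w^*\|\le Rc_{jk}$.

Averaging $h_j$ over $z'=X'_j$ gives $f_j-f_{j-1}$. Since $f_N=f$ and $f_0(w)=F(w^*)-F(w)$,

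$$
\Phi=\mathbb E_{X'}\sum_{j=1}^Nh_j(w_X;X_{<j},X_j,X'_j). \tag{8}
$$

**Step 2: reduction to random signs.** Let $Y^+,Y^-$ be copies of $X$, and let $\varepsilon$ be uniform on $\{\pm1\}^N$, with $Y^+,Y^-,\varepsilon,\xi$ independent. Put $Y^\varepsilon=(Y_j^{\varepsilon_j})_{j\le N}$. The pair $(Y^\varepsilon,Y^{-\varepsilon})$ has the distribution of $(X,X')$. Set

$$
a_j(\varepsilon)=\theta\,h_j\big(w_{Y^\varepsilon};Y^\varepsilon_{<j},Y_j^+,Y_j^-\big).
$$

We have $|a_j(\varepsilon)|\le\theta c\|w_{Y^\varepsilon}-w^*\|$. Using $\log\cosh a\le a^2/2$ and the definition of $\theta$,

$$
\sum_j\log\cosh a_j(\varepsilon)\le\frac{9\theta^2G^2}{mn}\|w_{Y^\varepsilon}-w^*\|^2\le\frac{\theta\lambda}4\|w_{Y^\varepsilon}-w^*\|^2 .
$$

Apply Jensen's inequality to (8) and use the antisymmetry of $h_j$. The left side of (7) is then at most

$$
\mathbb E\prod_{j=1}^N\frac{e^{\varepsilon_ja_j(\varepsilon)}}{\cosh a_j(\varepsilon)}. \tag{9}
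$$

**Step 3: summation over subsets.** Flipping the signs in $I$ changes $Y^\varepsilon$ only at positions in $I$. By Step 1 and subset stability,

$$
|a_j(\varepsilon)-a_j(\varepsilon^I)|\le\theta\Big(c\,\Gamma_I(\xi)+\sum_{k\in I,\,k<j}Rc_{jk}\Big).
$$

The right side depends on neither $\varepsilon$ nor $Y^\pm$. Its product over $j\in I$ is a polynomial in $\Gamma_I$ of degree $s=|I|$ with nonnegative coefficients. Moreover, $\mathbb E\Gamma_I^l\le(\gamma s)^l$ for every $l\le s$, by Jensen's inequality.

Apply Lemma 4 conditionally on $(Y^\pm,\xi)$, and then average over $\xi$. This bounds (9) by

$$
1+\sum_{s=1}^N(2\theta)^s\sum_{|I|=s}\ \prod_{j\in I}\Big(c\gamma s+\sum_{k\in I,\,k<j}Rc_{jk}\Big).
$$

Each task has $2n$ positions, so

$$
\sum_{j>k}Rc_{jk}\le\frac{8GR}{mn}=\frac{G^2}{\lambda mn}=:\eta .
$$

Use Lemma 5 with $x=c\gamma s$, together with $Nc=6G$ and $s^s/s!\le e^s$. The bound becomes

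$$
\sum_{s\ge0}\big(2e\theta(6G\gamma+\eta)\big)^s\le\sum_{s\ge0}2^{-s}=2,
$$

because $24e<66$ and $4e<36$. This proves (7). ∎

## D Proofs of Theorems 2 and 3

**Proof of Theorem 2.** The seed consists of all sampled indices. For round $t$ and position $k$, define

$$
U_{t,k}=\begin{cases}\frac{3G}{rb}\cdot\#\{\text{draws of }k\text{ in round }t\},&k\text{ outer},\\[2pt]\frac{2G}{rK}\cdot\mathbf 1\{k\text{ is drawn in round }t\},&k\text{ inner}.\end{cases}
$$

Then $\sum_kU_{t,k}=5G$ and $\mathbb EU_{t,k}\le3G/(mn)$. Different rounds are independent.

Let $\mathcal S$ and $\mathcal S'$ agree outside $I$, and put $U_{t,I}=\sum_{k\in I}U_{t,k}$. Change one position at a time and use the first two rows of Lemma 3, with $4\alpha L\le2$. This gives $\|g_t(w,\mathcal S)-g_t(w,\mathcal S')\|\le U_{t,I}$ for all $w\in\mathcal W$.

As in [7, 2], run the algorithm on both datasets with the same seed. By Lemma 1, the iterates satisfy

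$$
\|w^{t+1}-\tilde w^{t+1}\|\le(1-\lambda\beta_t)\|w^t-\tilde w^t\|+\beta_tU_{t,I}.
$$

Unrolling this recursion and averaging with the weights $\pi$ shows that the outputs differ by at most

$$
\Gamma_I:=\sum_{t<T}y_t,\qquad y_t:=\omega_tU_{t,I}\in[0,5G\omega].
$$

For each $s$, telescoping gives $\lambda\sum_{t<s}q_{t,s}=1-\prod_{l<s}(1-\lambda\beta_l)\le1$. Hence $\sum_t\omega_t\le1/\lambda$, and

$$
\mathbb E\,\Gamma_I\le\frac{3G|I|}{\lambda mn}. \tag{10}
$$

The case $|I|=1$ and Theorem 1(i) bound the expected generalization error by $9G^2/(\lambda mn)$. This is (2).

For the higher moments, fix rounds $t_1,\dots,t_l$. The terms of $\Gamma_I$ from these rounds sum to at most $5G\omega l$. The other terms are independent of $y_{t_1}\cdots y_{t_l}$. Therefore

$$
\mathbb E[y_{t_1}\cdots y_{t_l}\Gamma_I]\le(\mathbb E\Gamma_I+5G\omega l)\,\mathbb E[y_{t_1}\cdots y_{t_l}].
$$

Summing over $t_1,\dots,t_l$ and inducting on $l$ gives $\mathbb E\Gamma_I^s\le(\mathbb E\Gamma_I+5G\omega s)^s$. With $s=|I|$ and (10), this is the claimed stability. ∎

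**Proof of Theorem 3.** Both schedules satisfy $\beta_l^{-1}-\beta_{l-1}^{-1}\le\lambda$, that is, $\beta_{l-1}(1-\lambda\beta_l)\le\beta_l$. Thus $q_{t,s}\le\beta_{s-1}$, and

$$
\omega\le\sum_{s=1}^T\pi_s\beta_{s-1}.
$$

This sum is at most $\log(eT)/(\lambda T)$ for (S1). By (6), it is at most $4/(\lambda T)$ for (S2). In both cases, $G^2\omega\log(4/\delta)\le\mathcal O(1)\frac{G^2}\mu e_T(\delta)$.

Apply Theorem 1(ii), with the $\gamma$ of Theorem 2, and Proposition 1, each with failure probability $\delta/2$. The bracket in Theorem 1(ii) is at most the training error, so the result follows. ∎

## E Proof of Theorem 4

**Lemma 6.** *Let $h$ be a bounded measurable function from $\mathcal Z^{K+1}$ to a Euclidean space. Suppose its first differences are bounded by $b_j$ and its mixed differences by $b_{jk}$. Then $H(p):=\int h\,dp^{K+1}$ satisfies*

$$
\Big\|H(p_{m+1})-\frac1m\sum_{i=1}^mH(p_i)\Big\|\le\tau\sum_jb_j+V\sum_{j<k}b_{jk}.
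$$

**Proof.** For a distribution $p$, write $p-\bar p=t(\nu^+-\nu^-)$, where $t=\|p-\bar p\|_{TV}$ and $\nu^\pm$ are probability measures. The function $\chi_p(x)=H(\bar p+x(p-\bar p))$ is a polynomial on $[0,1]$. Differentiation replaces one factor of the product measure by $p-\bar p$. Therefore

$$
\|\chi_p'\|\le t\sum_jb_j,\qquad\|\chi_p''\|\le2t^2\sum_{j<k}b_{jk}.
$$

The first bound gives $\|H(p_{m+1})-H(\bar p)\|\le\tau\sum_jb_j$.

The derivative $\chi_p'(0)$ is linear in $p-\bar p$, so $\sum_{i\le m}\chi_{p_i}'(0)=0$. Taylor's formula and the second bound then give $\|\frac1m\sum_iH(p_i)-H(\bar p)\|\le V\sum_{j<k}b_{jk}$. Add the two estimates. ∎

Take $h=\psi(w;\cdot,\cdot)$. Lemma 3 gives $\sum b_j\le M+5\alpha G^2$ and $\sum b_{jk}\le7\alpha G^2$, which proves (4).

Now take $h=\nabla\psi(w;\cdot,\cdot)$. Then $\sum b_j\le5G$ and $\sum b_{jk}\le10\alpha LG$. Hence $F_{m+1}-F$ is $\Delta$-Lipschitz on $\mathcal W$, with $\Delta=5G(\tau+2\alpha LV)$. Let $v$ minimize $F_{m+1}$ over $\mathcal W$, and put $E=F_{m+1}(w)-F_{m+1}(v)\ge\frac\lambda2\|w-v\|^2$. Then

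$$
\begin{aligned}
E&\le F(w)-F(v)+\Delta\|w-v\|\\
&\le F(w)-\min_{\mathcal W}F+\frac\lambda4\|w-v\|^2+\frac{\Delta^2}\lambda\\
&\le F(w)-\min_{\mathcal W}F+\frac E2+\frac{\Delta^2}\lambda .
\end{aligned}
$$

Rearranging proves (3). ∎

## F Lower bounds

Let $\mathcal Z=\{\pm1\}$, and let $P_x$ be the distribution with mean $x$. To make the task distributions distinct and non-atomic, as in [2], one can append an independent continuous coordinate that the loss ignores. Except in the last example, take

$$
B=\frac G{2\mu},\qquad\mathcal W=[-B,B],\qquad\ell(w,z)=\frac\mu2(w-Bz)^2 .
$$

This loss satisfies Assumption 1(i)–(iii) for every $L\ge\mu$ and $\rho\ge0$. If $\bar z_{\mathcal D}$ is the batch mean, then

$$
\psi(w;\mathcal D,z)=\frac\mu2\big((1-\alpha\mu)w+\alpha\mu B\bar z_{\mathcal D}-Bz\big)^2 .
$$

Under $P_x$, the excess population loss of $w$ is therefore, for every $K$,

$$
\frac\mu2(1-\alpha\mu)^2(w-Bx)^2\ge\frac\mu8(w-Bx)^2. \tag{11}
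$$

**Proof of Proposition 2.** Let all tasks have distribution $P_x$, or let all have distribution $P_{-x}$, where $x>0$ and

$$
x^2=\frac18\min\Big\{2,\frac{\log(1/(4\delta))}{mn}\Big\}.
$$

The relative entropy between the two laws of the dataset is

$$
2mn\,x\log\frac{1+x}{1-x}\le8mnx^2\le\log\frac1{4\delta}.
$$

The Bretagnolle–Huber inequality [21, Lemma 2.6] states that $P(A)+Q(A^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $A$. Apply it with $A=\{w_{\mathcal S}\le0\}$. Under one of the two hypotheses, with probability at least $\delta$, the output is at distance at least $Bx$ from the minimizer. By (11), its test error is then at least $G^2x^2/(32\mu)$. ∎

**The stability parameter of [2] grows with $K$.** That parameter bounds the change in $\psi(w_{\mathcal S};\mathcal D,z)$ when $K$ inner points of one task are replaced. Take $L=\mu$, $\rho=0$, $\alpha=1/(2\mu)$, $n$ even and $K\le n/2$. The empirical minimizer is the projection onto $\mathcal W$ of $B(2\bar z^{\rm out}-\bar z^{\rm in})$, where the bars denote means over all tasks.

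If every sample has equally many signs of each kind, the minimizer is $0$. Changing $K$ inner points of one task from $1$ to $-1$ moves it to $2BK/(mn)$. For $\mathcal D=(1,\dots,1)$ and $z=-1$ we have $\psi=\frac\mu8(w+3B)^2$, which then changes by at least $3G^2K/(8\mu mn)$. By Proposition 1, the output of MAML approaches these minimizers as $T\to\infty$.

**The term $\tau^2$ is necessary.** Train on $P_0$, and let the new task be $P_{2\tau}$ or $P_{-2\tau}$, with $\tau\le1/2$. Both are at distance $\tau$ from $\bar p$, and $V=0$. The output has the same law in the two cases. By (11), in one of them the error on the new task is at least $G^2\tau^2/(8\mu)$ with probability at least $1/2$.

**The exponent of $V$ is sharp for MAML.** Take $\ell(w,z)=\frac{3+z}4w^2-zw+1$ and $\mathcal W=[-1,1]$, so that $\mu=1$, $L=2$, $G=3$ and $\rho=0$. Let $\alpha=1/4$, $K=1$ and $m=2$. Train on $P_x$ and $P_{-x}$, and test on $P_0$. Then $\tau=0$ and $V=x^2/4$. Summing over the four pairs of signs gives

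$$
F'(w)=\frac{(39-5x^2)w-(3-13x^2)}{64},\qquad F_3'(w)=\frac{39w-3}{64}.
$$

The two minimizers differ by $\frac{164x^2}{13(39-5x^2)}$. Hence $F_3(w^*)-\min_{\mathcal W}F_3\ge V^2/2$. By Theorem 3, the output of MAML converges in probability to $w^*$ as $n,T\to\infty$, so it incurs this error in the limit.
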